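\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\kl}{\mathsf{D_{KL}}}
\newcommand{\tv}{\mathsf{d_{TV}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fact}[theo]{Fact}
\newtheorem{cl}[theo]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\title{Efficient Learning of Planar and Minor-free Gaussian Graphical Models\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chow-Liu algorithm learns an $n$-variate Gaussian tree model to KL divergence $\eps$ from $\tOh(n/\eps)$ samples. If computation is free, the same number of samples suffices for every sparse Gaussian graphical model. The standard efficient estimators, however, multiply it by a power of the condition number $\kappa$. We ask which graphs allow an efficient learner to attain the rate known for trees.

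We first show that planar graphs do, and so do all graphs that exclude a fixed minor. For an unknown graph of maximum degree $\Delta$, and with no assumption on the edge strengths, our polynomial-time algorithm takes $\tOh(n/\eps+\kappa\sqrt{\Delta n/\eps})$ samples. Thus the conditioning enters only through a lower-order term, and the bound is near-optimal whenever $\kappa^2\Delta\le n/\eps$.

We then show that sparsity cannot replace the excluded minor. For graphs of maximum degree three, polynomial condition number and all small $\eps$, every efficient statistical query algorithm needs the equivalent of $n^{1.08}/\eps$ samples. The hard instances come from fast matrix multiplication. Together, the two results give a dichotomy in the high-accuracy regime. Among sparse graph classes closed under topological minors, efficient statistical query algorithms attain the minimax rate exactly on those that exclude a minor.
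\end{abstract}

\section{Introduction}

Learning a high-dimensional distribution from few samples is possible only when the distribution has structure, and graphical models are a standard way to express such structure. A \emph{Gaussian graphical model} (GGM) is a distribution $P=N(\mu,\Theta^{-1})$ on $\R^n$. Its graph $G$ has an edge $ij$ whenever $\Theta_{ij}\neq0$. We study \emph{prediction-centric learning}: the graph is unknown, and we want a distribution $Q$ with $\kl(P\|Q)\le\eps$.

Trees are well understood. Gayen, Kale and Sen~\cite{GKS24} and Wang et al.~\cite{WGTAB24} showed that the Chow-Liu algorithm~\cite{CL68} learns them from $\tOh(n/\eps)$ samples, whereas a general Gaussian needs $\Theta(n^2/\eps)$. Statistically, trees are not special. By the work of Devroye, Mehrabian and Reddad~\cite{DMR20}, $\Oh(n\log n/\eps)$ samples suffice for any unknown graph with $\Oh(n)$ edges, and $\Omega(n/\eps)$ are necessary. Their estimator takes exponential time.

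The obstacle to an efficient algorithm is an edge that is too weak to locate but too influential to drop. Define the \emph{strength} of an edge $ij$ and the \emph{condition number} of the model by
\[
\rho_{ij}=\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}},\qquad
\kappa=\frac{1}{\lambda_{\min}(D^{-1/2}\Theta D^{-1/2})},\qquad D=\mathrm{diag}(\Theta).
\]
Both are invariant under rescaling the variables, and $\kappa\le\lambda_{\max}(\Theta)/\lambda_{\min}(\Theta)$. With $m$ samples, edges of strength below $m^{-1/2}$ cannot in general be located. Yet dropping one such edge can cost order $\kappa^2/m$ in KL divergence. For example, this happens when the edge joins two pairs of nearly identical variables. Thresholding the empirical precision matrix therefore gives only $\tOh(\kappa^2n/\eps)$ samples, which is no better than ignoring the graph once $\kappa\ge\sqrt n$. Taking $\eps$ small does not remove the factor $\kappa^2$, because at every sample size some model has edges just below the noise level.

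On a tree, the Chow-Liu algorithm avoids this loss through an exchange argument for spanning trees. This paper asks how far beyond trees the loss can be avoided. The first test case is planar graphs, which arise in spatial models and have treewidth as large as $\sqrt n$.

\subsection{Our results}

Our main result covers every class of graphs that excludes a fixed minor. Planar graphs are the case $h=5$.

\begin{theo}\label{theo:main}
Fix $h$. Let $P$ be an $n$-variate Gaussian with condition number $\kappa$, whose unknown graph has no $K_h$ minor and has maximum degree $\Delta$. Let $\eps,\delta\in(0,1/4)$. There is an algorithm that, given
\[
m\ \ge\ C_h\left(\frac{n\log^2 n}{\eps}+\kappa\sqrt{\frac{\Delta n}{\eps}}\,\log n\right)\log\frac n\delta
\]
samples from $P$, outputs a Gaussian $Q$ with $\kl(P\|Q)\le\eps$ with probability at least $1-\delta$. It runs in time $m\cdot n^{\Oh_h(1)}$, and it does not need to know $\kappa$ or $\Delta$.
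\end{theo}

For example, with bounded degree and $\kappa\le\sqrt n$, the bound is $\tOh(n/\eps)$ for every $\eps$. For any $\kappa$, it is $\tOh(n/\eps)$ once $\eps\le n/(\kappa^2\Delta)$. Theorem~\ref{theo:oracle} below is sharper. It gives $\tOh(n/\eps)$ samples at \emph{any} condition number, provided the detectable edges support a constant-factor spectral approximation of $\Theta$.

Next we show that the excluded minor is essential. A \emph{statistical query (SQ) algorithm} with tolerance $\tau$ submits functions $\psi:\R^n\to[-1,1]$ and receives $\E_P\psi$ up to an error $\tau$~\cite{Kea98,FGRVX17}. Tolerance $\tau$ corresponds to $\tau^{-2}$ samples.

\begin{theo}\label{theo:lb}
There is a constant $a_0$ such that the following holds for every $C$, all large $n$ and every $0<\eps\le n^{-2}$. Consider zero-mean GGMs whose graph has maximum degree three and whose covariance eigenvalues lie in $[n^{-a_0},n^{a_0}]$. No SQ algorithm that makes $n^C$ queries with tolerance $(n^{1.08}/\eps)^{-1/2}$ learns all these models to KL divergence $\eps$ with probability $2/3$.
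\end{theo}

This lower bound is unconditional, and its exponent does not depend on $C$. The two theorems cover complementary classes of graphs.

\begin{coro}\label{coro:dich}
Let $\mathcal G$ be a class of graphs closed under topological minors, other than the class of all graphs, and fix $a\ge\max(a_0,1)$. Consider zero-mean GGMs on unknown graphs from $\mathcal G$, with covariance eigenvalues in $[n^{-a},n^a]$, and let $\eps\le n^{-12a}$. Then $\tOh(n/\eps)$ samples suffice information-theoretically. Moreover:
\begin{enumerate}
\item[(i)] If $\mathcal G$ excludes a minor, a polynomial-time SQ algorithm succeeds with $\tau^{-2}=\tOh(n/\eps)$.
\item[(ii)] Otherwise, every SQ algorithm with $\mathrm{poly}(n)$ queries needs $\tau^{-2}>n^{1.08}/\eps$.
\end{enumerate}
\end{coro}

Our results have some limitations. Unlike the bound for trees, Theorem~\ref{theo:main} has a term that depends on $\kappa$. The precision matrix of $Q$ need not be sparse. The exponent of the running time is large, and we have not optimized it.

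\subsection{Additional related works}

For discrete trees, near-optimal guarantees for Chow-Liu are due to~\cite{BGPTV23,DP21}. Models of bounded treewidth are learned from polynomially many samples in~\cite{NB04,CG07}, in time exponential in the treewidth. Chordal models with a known skeleton are treated in~\cite{BGJSV24}. A greedy method for planar Ising models appears in~\cite{JOCN16}. The rates for $\ell_1$-based estimators~\cite{RBLZ08,CLL11} depend multiplicatively on eigenvalue or norm bounds. The algorithms of~\cite{MVL20,KKMM20} need no such bounds, but they recover the graph under a lower bound on the edge strengths. We are not aware of an earlier efficient estimator for planar GGMs whose leading term is free of the condition number.

Computational lower bounds for sparse regression with ill-conditioned designs appear in~\cite{ZWJ14,GVV24,BDT24}. They rest on complexity assumptions and do not concern graphical models of constant degree.

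\paragraph{Deviation from~\cite{GKS24}.}
That work compares edges through tests of conditional mutual information given a single variable. We condition on all the other variables instead, since $I(X_i;X_j\mid\text{rest})=-\frac12\log(1-\rho_{ij}^2)$. We use these tests only to find a preconditioner. We never try to identify the weak edges, and we estimate their combined effect directly.

\paragraph{Comparison with~\cite{KKMR21}.}
Kelner, Koehler, Meka and Rohatgi precondition sparse regression by recursively splitting a \emph{known} graph of small treewidth. This is the closest earlier idea to ours. They also show that the preconditioned Lasso can fail on graphs with large grid minors. We succeed on such graphs because our regressions are not arbitrary: their supports must fit together in a single minor-free graph. We also borrow nested dissection~\cite{LRT79}, divisions with small boundaries~\cite{Fre87}, subgraph preconditioners~\cite{BH03}, thresholding in a library of bases~\cite{DJ94} and minimum-distance selection~\cite{Yat85}. Expanding an operator one scale at a time follows~\cite{BCR91}.

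\subsection*{Organization of the paper}
Section~\ref{sec:prelim} contains the preliminaries, and Section~\ref{sec:overview} outlines both arguments. Section~\ref{sec:lemmas} proves the testing and decomposition lemmas. Section~\ref{sec:learning} proves the three results above, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We write $V=[n]$ and assume $n\ge3$. In the upper bound, constants may depend on $h$. Running times count arithmetic operations. A graph is \emph{subcubic} if its maximum degree is at most three. Two vertex sets \emph{touch} if they intersect or if an edge of $G$ joins them.

\begin{fact}[\cite{Mad67,AST90}]\label{fact:minor}
There are constants $d,c\ge1$, depending only on $h$, such that every $K_h$-minor-free graph on $N$ vertices has the following properties.
\begin{enumerate}
\item[(i)] It has at most $dN$ edges.
\item[(ii)] Given nonnegative vertex weights, one can find in polynomial time a set of at most $c\sqrt N$ vertices whose removal leaves components that each carry at most $1/4$ of the total weight.
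\end{enumerate}
\end{fact}

The separator theorem of~\cite{AST90} has $2/3$ in place of $1/4$. Applying it a bounded number of times gives (ii).

\begin{fact}\label{fact:gauss}
Let $P=N(0,\Theta^{-1})$, $Q=N(0,\Theta'^{-1})$ and $r=\|\Theta^{-1/2}\Theta'\Theta^{-1/2}-I\|_F$.
\begin{enumerate}
\item[(i)] If $r\le1/2$, then $\kl(P\|Q)\le r^2/2$.
\item[(ii)] $\tv(P,Q)\ge\min(1,r)/100$ \emph{(\cite[Lemma 3.5]{DMR20})}.
\end{enumerate}
\end{fact}

Part (i) holds because $\kl(P\|Q)=\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Theta^{-1/2}\Theta'\Theta^{-1/2}$.

\begin{defi}[Precision query]
A \emph{precision query} is a pair $u,v\in\R^n$. An answer has \emph{accuracy} $\eta$ if it is within $\eta\sqrt{(u^\top\Theta u)(v^\top\Theta v)}$ of $u^\top\Theta v$.
\end{defi}

\begin{defi}[Quality of the strong edges]
For $\alpha>0$, let $\beta_\alpha$ be the least $\beta$ for which some symmetric matrix $\Theta'$, supported on the diagonal and on the edges of strength greater than $\alpha$, satisfies $\Theta\preceq\Theta'\preceq\beta\Theta$.
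\end{defi}

The algorithm will compute a subgraph $G_0\subseteq G$ and a positive definite matrix $\wt\Theta$ supported on $G_0$ and the diagonal. Let $N_0(A)$ be the set of vertices outside $A$ that have a $G_0$-neighbor in $A$. We regard a vector $\xi\in\R^n$ as the random variable $\xi^\top\wt X$, where $\wt X\sim N(0,\wt\Theta^{-1})$. Accordingly, throughout the upper bound,
\[
\langle\xi,\xi'\rangle=\xi^\top\wt\Theta^{-1}\xi',\qquad\|\xi\|^2=\langle\xi,\xi\rangle .
\]
Let $L(J)$ be the space of vectors supported on $J\subseteq V$, and let $\Pi_J$ be the orthogonal projection onto it. This projection is the conditional expectation given $\wt X_J$. The global Markov property then reads as follows.

\begin{fact}\label{fact:markov}
If $K$ is a component of $G_0-J$, then $\Pi_JL(K)\subseteq L(N_0(K))$. For distinct components $K$, the spaces $(I-\Pi_J)L(K)$ are orthogonal to each other and to $L(J)$.
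\end{fact}

\section{Overview of our results}\label{sec:overview}

\subsection{Overview of the learning algorithm}

\paragraph{Reduction to regression.}
Testing finds a subgraph $G_0$ with no false edges, and a semidefinite program finds a preconditioner $\wt\Theta$ supported on it. Nested dissection of $G_0$ gives a $\wt\Theta$-orthonormal basis $\phi_1,\dots,\phi_n$ whose vectors have connected supports. It remains to estimate the matrix $(\phi_a^\top\Theta\phi_b)$ in Frobenius norm. This matrix is dense in general. By symmetry, for each $\phi_a$ we need only its entries against basis vectors of the same or a coarser scale. These entries form a regression problem on the separator vertices of that scale.

\paragraph{A library of bases.}
Each regression is sparse, but its design is ill-conditioned, and its support may have $\sqrt n$ elements. Neither thresholding nor exhaustive search applies directly. We therefore group the vertices into connected parts. Contracting the parts preserves the excluded minor \emph{of the unknown graph}. Hence a typical $\phi_a$ interacts with only a constant number of large parts, which we can guess. Once we condition on them, the remaining parts that matter are independent, and thresholding handles those. Each guess thus defines an orthonormal basis. The key step, Lemma~\ref{lem:sparse}, shows that the sparsities in the best bases add up to $\Oh(n\log n)$ at each scale.

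\paragraph{Description of the algorithm.}
The input is a matrix $\bar\Theta$ with $\frac12\Theta\preceq\bar\Theta\preceq2\Theta$ and access to precision queries of accuracy $\eta$.
\begin{enumerate}
\item Query every entry of $\Theta$. Put $ij$ in $G_0$ if the answer exceeds $2\eta(\bar\Theta_{ii}\bar\Theta_{jj})^{1/2}$ in absolute value. Compute $\wt\Theta$ as in Lemma~\ref{lem:precond}.
\item Compute the separators of Lemma~\ref{lem:div}, the libraries of Section~\ref{sec:library}, and the basis $\phi_1,\dots,\phi_n$ of Section~\ref{sec:upper}.
\item For each $\phi_a$ and each basis in the library of its scale, query the coefficients of $\Theta\phi_a$ and threshold them at $\eta$. This gives one candidate per basis.
\item For each $\phi_a$, select one candidate with a last round of queries. Assemble the selected candidates into a symmetric matrix.
\end{enumerate}

\subsection{Overview of the lower bound}

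A subcubic GGM can simulate any linear circuit, with all gates observed. Hidden weak edges can then couple an extra variable to a sum of $k$ circuit outputs, at a cost of $k$ edges. We need sums that are spread over many more than $k$ directions. The $b\times b$ matrix multiplication tensor provides them: it has $b^3$ orthogonal terms, but it is a sum of $R\ll b^3$ products. We take a tensor power and permute its factors secretly. This produces superpolynomially many nearly orthogonal signals, all of which are sparse in the outputs of one small circuit.

\section{Proofs of the testing and decomposition lemmas}\label{sec:lemmas}

\subsection{Precision queries and the preconditioner}

\begin{lem}\label{lem:query}
Let $P=N(0,\Theta^{-1})$, and fix a list of $N$ precision queries. If $m\ge C(n+\log(N/\delta))$, then with probability $1-\delta$, $m$ samples give answers of accuracy $C\sqrt{\log(N/\delta)/m}$ to all the queries. They also give a matrix $\bar\Theta$ with $\frac12\Theta\preceq\bar\Theta\preceq2\Theta$.
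\end{lem}

\begin{proof}
Let $\mathcal W=\sum_{i\le m}X^{(i)}X^{(i)\top}$ and $\bar\Theta=(m-n+1)\mathcal W^{-1}$. Answer the query $(u,v)$ with $u^\top\bar\Theta v$. For fixed $u\ne0$, the ratio $u^\top\Theta u/u^\top\mathcal W^{-1}u$ has the $\chi^2_{m-n+1}$ distribution~\cite[Theorem 3.2.12]{Mui82}. So $u^\top\bar\Theta u$ has relative error $\Oh(\sqrt{\log(N/\delta)/m})$, except with probability $\delta/(4N)$. For each query, normalize $u$ and $v$ so that $u^\top\Theta u=v^\top\Theta v=1$, apply this bound to $u+v$ and $u-v$, and subtract. The spectral bound is the standard concentration of the empirical covariance matrix.
\end{proof}

\begin{lem}\label{lem:precond}
The graph $G_0$ of Step 1 is a subgraph of $G$. In polynomial time we can find a matrix $\wt\Theta$, supported on $G_0$ and the diagonal, with
\[
\Theta\preceq\wt\Theta\preceq32\beta_{5\eta}\,\Theta .
\]
Moreover, $\beta_\alpha\le1+4\alpha\kappa\sqrt{2d\Delta}$ for every $\alpha>0$.
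\end{lem}

\begin{proof}
Each $\bar\Theta_{ii}$ is within a factor two of $\Theta_{ii}$. So no non-edge passes the test, and every edge of strength greater than $5\eta$ does.

Minimize $\beta$, to within a factor two, subject to the support constraint and $2\bar\Theta\preceq\wt\Theta\preceq\beta\bar\Theta$. This is a semidefinite program. If $\Theta'$ attains $\beta_{5\eta}$, then $4\Theta'$ is feasible with $\beta=8\beta_{5\eta}$. This proves the first bound.

For the second, rescale so that $\Theta$ has unit diagonal, and let $W$ be the part of $\Theta$ on the edges of strength at most $\alpha$. By Fact~\ref{fact:minor}(i), $G$ has an orientation with out-degrees at most $2d$. Hence $W=W_1+W_1^\top$, where $W_1$ has absolute row sums at most $2d\alpha$ and absolute column sums at most $\Delta\alpha$. Therefore $\|W\|_{\rm op}\le2\alpha\sqrt{2d\Delta}$. The matrix $\Theta-W+\|W\|_{\rm op}I$ lies between $\Theta$ and $(1+2\kappa\|W\|_{\rm op})\Theta$.
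\end{proof}

\subsection{Nested separators}

Put $B=24cd$ and $t_j=\sqrt n/2^j$.

\begin{lem}\label{lem:div}
In polynomial time we can find sets $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_{j_*}=V$, with $j_*=\Oh(\log n)$, such that the following hold for all $j<j_*$. We have $t_j\ge1$ and $|T_{j+1}|\le2Bn/t_j$. Every component $A$ of $G_0-T_j$ satisfies
\[
|A\cap T_{j+1}|+|N_0(A)|\le2Bt_j .
\]
\end{lem}

\begin{proof}
We maintain the invariant that $|T_j|\le Bn/t_j$, and that every component $A$ of $G_0-T_j$ has $|A|\le t_j^2$ and $|N_0(A)|\le Bt_j$. It holds for $j=0$. If $t_j<B$, we set $T_{j+1}=V$ and stop. The claims for this last $j$ follow from $n\le Bn/t_j$ and $|A|\le t_j^2\le Bt_j$.

Suppose $t_j\ge B$. We split a component $A$ if $|A|>t_j^2/4$ or $|N_0(A)|>Bt_j/2$. The graph induced by $G_0$ on $A\cup N_0(A)$ has at most $2t_j^2$ vertices. Apply Fact~\ref{fact:minor}(ii) to it twice, first with unit weights on $A$ and then with unit weights on $N_0(A)$. Let $S$ be the union of the two separators, so that $|S|\le3ct_j$. Add $S\cap A$ to the separator set. Each new component inside $A$ has at most $t_j^2/4$ vertices and at most $|S|+Bt_j/4\le Bt_{j+1}$ neighbors.

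At most $4n/t_j^2$ components are split because of their size. Suppose $k$ components are split because of their boundary. Contracting each of them to a vertex gives $kBt_j/2\le d(k+|T_j|)$, so $k\le4d|T_j|/(Bt_j)$. Hence
\[
|T_{j+1}|\le\Big(1+\frac{12cd}B\Big)|T_j|+\frac{12cn}{t_j}\le\frac{2Bn}{t_j}=\frac{Bn}{t_{j+1}} .
\]
This restores the invariant. Finally, $|A\cap T_{j+1}|\le3ct_j\le Bt_j$.
\end{proof}

\subsection{Sparsity in a library of bases}\label{sec:library}

Fix a scale $j<j_*$, and write $t=t_j$ and $T=T_{j+1}$. A \emph{piece} is a component of $G_0-T_j$. A \emph{cell} is a piece or a single vertex of $T_j$, so the cells partition $V$. For a union of cells $U$, define
\[
J(U)=(T\cap U)\ \cup\bigcup_{\text{pieces }A\subseteq U}N_0(A)\ \subseteq\ T .
\]
Then $J(U\cup U')=J(U)\cup J(U')$, and $|J(U)|\le2Bt$ when $U$ is a cell. By Fact~\ref{fact:markov},
\begin{equation}\label{eq:push}
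\Pi_TL(U)\subseteq L(J(U)).
\end{equation}

\paragraph{Parts.}
For each $w=2Bt\cdot2^i$ with $0\le i\le\lceil\log_2n\rceil$, we build a partition $\mathcal P_w$ of $V$. Call a part $U$ \emph{light} if $|J(U)|<w$, and \emph{heavy} otherwise. Start from the cells, and merge two light parts as long as an edge of $G_0$ joins some such pair. At the end:
\begin{itemize}
\item every part is connected in $G_0$ and has $|J(U)|\le2w$;
\item no edge of $G_0$ joins two light parts.
\end{itemize}

\paragraph{Bases.}
For $J\subseteq T$, form an orthonormal basis $\mathcal B_J$ of $L(T)$ as follows. Take an orthonormal basis of $L(J)$. For each component $K$ of $G_0-J$, add an orthonormal basis of $(I-\Pi_J)L(T\cap K)$. Orthogonality follows from Fact~\ref{fact:markov}.

Let $g=645d^3$. The \emph{library} of scale $j$ consists of the bases $\mathcal B_J$ in which $J$ is a union of at most $g$ sets $J(U)$, with all the parts $U$ taken from the same $\mathcal P_w$. It has $n^{\Oh(1)}$ members and is computed from $G_0$ and $\wt\Theta$ alone.

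For a piece $A$, let $N[A]$ be its closed neighborhood in the unknown graph $G$. Let $s(A)$ be the least $s\ge1$ such that $\Pi_TL(N[A])$ lies in the span of at most $s$ vectors of a single basis in the library.

\begin{lem}\label{lem:sparse}
$\sum_A|A\cap T|\cdot s(A)=\Oh(n\log n)$, where the sum is over the pieces of scale $j$.
\end{lem}

The proof uses the following counting claim four times.

\begin{cl}\label{cl:count}
Let $\mathcal P$ be a partition of $V$ into connected sets of $G$, and let $\mathcal U\subseteq\mathcal P$. Let $\mathcal A$ be a family of disjoint connected sets, each contained in a member of $\mathcal P$. Then at most $5d(|\mathcal A|+|\mathcal U|)$ pairs $(A,U)\in\mathcal A\times\mathcal U$ touch.
\end{cl}

\begin{proof}
At most $|\mathcal A|$ pairs have $A\subseteq U$. Color the members of $\mathcal P$ red or blue, independently and uniformly. The members of $\mathcal A$ inside red parts and the blue members of $\mathcal U$ are disjoint connected sets. Contracting them gives a minor with at most $d(|\mathcal A|+|\mathcal U|)$ edges. Each touching pair with $A\not\subseteq U$ gives its own edge of this minor with probability $1/4$.
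\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We show that every family $\mathcal A$ of $p\ge1$ pieces contains a piece with
\begin{equation}\label{eq:one}
s(A)=\Oh(t+|T|/p).
\end{equation}
Let $w$ be the smallest available value that is at least $|T|/p$. Then $w=\Oh(t+|T|/p)$. We work with $\mathcal P_w$.

\emph{There are few major parts.} Let $H$ be the number of heavy parts. Every vertex of $J(U)$ touches $U$. Claim~\ref{cl:count}, applied to the singletons of $T$ and the heavy parts, gives $wH\le5d(|T|+H)$. Since $w\ge10d$, we get $H\le10d|T|/w\le10dp$.

Call a light part \emph{branching} if it is adjacent in $G_0$ to more than $2d$ heavy parts, and \emph{plain} otherwise. If there are $H'$ branching parts, contracting parts gives $2dH'\le d(H+H')$, so $H'\le H$. Call a part \emph{major} if it is heavy or branching. There are at most $20dp$ major parts.

\emph{The right basis for a piece.} For $A\in\mathcal A$, let $\mathcal D(A)$ be the set of plain parts that touch $A$. Let $\mathcal M(A)$ consist of the major parts that touch $A$, together with the heavy parts that are adjacent in $G_0$ to a member of $\mathcal D(A)$. Put $J=\bigcup_{U\in\mathcal M(A)}J(U)$.

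Take $D\in\mathcal D(A)$ and an edge $vv'$ of $G_0$ with $v\in D$ and $v'\notin D$. The vertex $v'$ lies in a heavy part $U$, and $U\in\mathcal M(A)$. If $v'\in T_j$, then $v'\in J(U)$. Otherwise $v'$ lies in a piece $A'\subseteq U$, and $v\in N_0(A')\subseteq J(U)$. This has two consequences:
\begin{itemize}
\item every edge of $G_0$ leaving $D$ has an endpoint in $J$, so $D\setminus J$ is a union of components of $G_0-J$;
\item $J(D)\subseteq J\cup(T\cap D)$, because the neighbors of a piece lie in $T_j$.
\end{itemize}
The set $N[A]$ is covered by the parts that touch $A$. By~\eqref{eq:push}, every vector of $\Pi_TL(N[A])$ is therefore supported on $J\cup\bigcup_{D\in\mathcal D(A)}(T\cap D)$. So this space lies in the span of at most
\begin{equation}\label{eq:s}
2w\,|\mathcal M(A)|+\sum_{D\in\mathcal D(A)}|T\cap D|
\end{equation}
vectors of $\mathcal B_J$. This basis is in the library if $|\mathcal M(A)|\le g$.

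\emph{Averaging over $\mathcal A$.} By Claim~\ref{cl:count}, at most $5d(p+20dp)\le105d^2p$ pairs of a piece in $\mathcal A$ and a major part touch.

To count the other members of the sets $\mathcal M(A)$, merge every plain part that has a heavy $G_0$-neighbor into one such neighbor, chosen uniformly at random. The result is again a partition into connected sets. If $U$ is a heavy $G_0$-neighbor of some $D\in\mathcal D(A)$, then the enlarged $U$ touches $A$ with probability at least $1/(2d)$. By Claim~\ref{cl:count}, there are at most $2d\cdot5d(p+H)\le110d^3p$ such pairs $(A,U)$. Altogether,
\[
\sum_{A\in\mathcal A}|\mathcal M(A)|\le215d^3p .
\]

Next, let $n_x$ be the number of plain parts with $|T\cap D|\ge x$. Then $n_x=0$ for $x>w$, and $\sum_{x\ge1}n_x\le|T|\le pw$. Applying Claim~\ref{cl:count} once for each integer $1\le x\le w$ gives
\[
\sum_{A\in\mathcal A}\sum_{D\in\mathcal D(A)}|T\cap D|\le\sum_{1\le x\le w}5d(p+n_x)\le10dpw .
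\]
By Markov's inequality, some $A\in\mathcal A$ has both $|\mathcal M(A)|\le g$ and $\sum_{D\in\mathcal D(A)}|T\cap D|\le30dw$. For this piece,~\eqref{eq:s} proves~\eqref{eq:one}.

\emph{Summing over the pieces.} Start with all the pieces, and repeatedly remove one that satisfies~\eqref{eq:one}. This numbers the pieces so that $s(A_p)=\Oh(t+|T|/p)$ for every $p$. We know that $\sum_p|A_p\cap T|\le|T|$ and that $|A_p\cap T|\le2Bt$. Therefore
\[
\sum_p|A_p\cap T|\,s(A_p)=\Oh\Big(t|T|+t|T|\sum_{p\le n}\frac1p\Big)=\Oh(n\log n),
\]
since $t|T|\le2Bn$.
\end{proof}

\section{Proofs of the learning results}\label{sec:learning}

\subsection{Learning minor-free models}\label{sec:upper}

\begin{theo}\label{theo:oracle}
Suppose $G$ has no $K_h$ minor. Given $\bar\Theta$ and three rounds of $n^{\Oh(1)}$ precision queries of accuracy $\eta$, the algorithm computes in polynomial time a symmetric matrix $\wh\Theta$ with
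\[
\|\Theta^{-1/2}\wh\Theta\Theta^{-1/2}-I\|_F^2=\Oh\big(\beta_{5\eta}^2\,\eta^2\,n\log^2n\big).
\]
\end{theo}

\begin{proof}
\emph{The basis.} For a piece $A$ of scale $j$, let
\[
F_A=\{\phi\in L(A):\ (\wt\Theta\phi)_v=0\text{ for all }v\in A\setminus T_{j+1}\}.
\]
The entries of $\phi\in F_A$ on $A\cap T_{j+1}$ are free and determine the others. So $\dim F_A=|A\cap T_{j+1}|$, and these dimensions add up to $n$ over all pieces of all scales. Also, $\phi\in F_A$ vanishes on $T_j$, and $\wt\Theta\phi\in L(T_{j+1})$. Hence spaces of different scales are orthogonal for the form $\phi^\top\wt\Theta\phi'$. Spaces of the same scale are orthogonal because their pieces are non-adjacent in $G_0$.

Choose a $\wt\Theta$-orthonormal basis of each $F_A$, and list all these vectors as $\phi_1,\dots,\phi_n$ in order of increasing $j$. Let $\Phi$ be the matrix with these columns, and let $M=\Phi^\top\Theta\Phi$. The vectors $\psi_b=\wt\Theta\phi_b$ are orthonormal for $\langle\cdot,\cdot\rangle$.

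For $\phi_a\in F_A$ of scale $j$, define
\[
\xi_a=\Pi_{T_{j+1}}\Theta\phi_a\ \in\ \Pi_{T_{j+1}}L(N[A]).
\]
If $b\le a$, then $\psi_b\in L(T_{j+1})$, and so $M_{ab}=\langle\Theta\phi_a,\psi_b\rangle=\langle\xi_a,\psi_b\rangle$.

\emph{Candidates.} For a unit vector $\psi\in L(T_{j+1})$, we have $\langle\xi_a,\psi\rangle=\phi_a^\top\Theta v$ with $v=\wt\Theta^{-1}\psi$. Since $\Theta\preceq\wt\Theta$, both $\phi_a^\top\Theta\phi_a$ and $v^\top\Theta v$ are at most one. So one precision query gives $\langle\xi_a,\psi\rangle$ to within $\eta$.

For each basis in the library of scale $j$, query all the coefficients of $\xi_a$. Replace by zero every answer whose absolute value is at most $\eta$. Zero coefficients are then recovered exactly, and the others to within $2\eta$. By the definition of $s(A)$, one of the resulting candidates, $\zeta^*$, satisfies
\[
e:=\|\zeta^*-\xi_a\|\le2\eta\sqrt{s(A)} .
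\]

\emph{Selection.} For every two distinct candidates $\zeta,\zeta'$, query $\langle\xi_a,\psi\rangle$ in the direction $\psi=(\zeta-\zeta')/\|\zeta-\zeta'\|$. The score of a candidate is the largest difference, over all these directions, between its inner product with $\psi$ and the answer. Let $\wh\xi_a$ be a candidate of least score. The score of $\zeta^*$ is at most $e+\eta$, and hence so is that of $\wh\xi_a$. The direction between these two candidates gives $\|\wh\xi_a-\zeta^*\|\le2(e+\eta)$. Therefore
\[
\|\wh\xi_a-\xi_a\|\le3e+2\eta\le8\eta\sqrt{s(A)} .
\]

\emph{Assembly.} Set $\wh M_{ab}=\wh M_{ba}=\langle\wh\xi_a,\psi_b\rangle$ for $b\le a$, and output $\wh\Theta=\Phi^{-\top}\wh M\Phi^{-1}$. By Bessel's inequality and Lemma~\ref{lem:sparse},
\[
\|\wh M-M\|_F^2\le2\sum_a\|\wh\xi_a-\xi_a\|^2\le128\,\eta^2\sum_{j<j_*}\sum_A|A\cap T_{j+1}|\,s(A)=\Oh(\eta^2n\log^2n).
\]
The matrices $\Theta^{-1/2}\wh\Theta\Theta^{-1/2}$ and $M^{-1/2}\wh MM^{-1/2}$ are symmetric and have the same eigenvalues. Lemma~\ref{lem:precond} gives $M\succeq I/(32\beta_{5\eta})$, which completes the proof.
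\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
First let $P$ have mean zero. Answer each round of queries by Lemma~\ref{lem:query}, using a fresh third of the samples. With probability $1-\delta$, all the answers have accuracy $\eta=\Oh(\sqrt{\log(n/\delta)/m})$. By Lemma~\ref{lem:precond}, the squared error in Theorem~\ref{theo:oracle} is
\[
\Oh\big((\eta^2+\kappa^2\Delta\eta^4)\,n\log^2n\big).
\]
For the stated $m$, this is at most $\eps$. Then $\wh\Theta$ is positive definite, and Fact~\ref{fact:gauss}(i) bounds the divergence by $\eps/2$.

For a general mean, run the algorithm on the differences $(X^{(2i-1)}-X^{(2i)})/\sqrt2$, as in~\cite{GKS24}, and center $Q$ at the empirical mean. Since $\wh\Theta\preceq2\Theta$, this adds $\Oh((n+\log(1/\delta))/m)\le\eps/2$ to the divergence, with probability $1-\delta$. Finally, rescale $\delta$.
\end{proof}

\subsection{Lower bound for graphs of degree three}

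In this subsection, inner products and norms are Euclidean. By~\cite{CW90}, there are integers $b\ge2$ and $R$, with $b^2\le R\le b^{2.38}$, and matrices $A_1,A_2,A_3\in\R^{R\times b^2}$ such that
\begin{equation}\label{eq:mm}
\mathbf 1[u'=v,\ v'=x,\ x'=u]=\sum_{r=1}^RA_1[r,(u,u')]\,A_2[r,(v,v')]\,A_3[r,(x,x')]
\end{equation}
for all indices in $[b]$. We fix these and let an integer $\ell$ grow.

\paragraph{The signals.}
Index the coordinates of $\R^{b^{6\ell}}$ by six maps $u,u',v,v',x,x':[\ell]\to[b]$. For permutations $\pi,\pi'$ of $[\ell]$, define the unit vector
\[
f_{\pi,\pi'}=b^{-3\ell/2}\,\mathbf 1[u'=v\circ\pi,\ \ v'\circ\pi=x\circ\pi',\ \ x'\circ\pi'=u].
\]
For $Z\in\R^{b^{6\ell}}$, let $F=(A_1^{\otimes\ell}\otimes A_2^{\otimes\ell}\otimes A_3^{\otimes\ell})Z$. We call its $R^{3\ell}$ entries \emph{features}. Multiplying $\ell$ copies of~\eqref{eq:mm} gives
\begin{equation}\label{eq:sum}
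\langle f_{\pi,\pi'},Z\rangle=b^{-3\ell/2}\sum_{r:[\ell]\to[R]}F_{r,\ r\circ\pi^{-1},\ r\circ\pi'^{-1}} .
\end{equation}
So each signal uses only $R^\ell$ features.

\begin{cl}\label{cl:moment}
Let $f=f_{\pi,\pi'}$ for independent uniform $\pi,\pi'$. For every fixed integer $k\ge1$ and every vector $z$,
\[
\big(\E\langle z,f\rangle^{2k}\big)^{1/2k}\le\ell^{\Oh_k(1)}\,b^{-3\ell/2}\,\|z\| .
\]
\end{cl}

\begin{proof}
Let $f'=f_{\sigma,\sigma'}$ be an independent copy. A point in both supports is determined by maps $v,x,x'$ that satisfy
\[
v\circ\pi=v\circ\sigma,\qquad x\circ\pi'\pi^{-1}=x\circ\sigma'\sigma^{-1},\qquad x'\circ\pi'=x'\circ\sigma' .
\]
Each condition says that a map is constant on the cycles of a uniformly distributed permutation. So $\langle f,f'\rangle=b^{c_1+c_2+c_3-3\ell}$, where each $c_i$ is the number of cycles of a uniform permutation of $[\ell]$. For a positive integer $y$, we have $\E y^{c_1}=\binom{\ell+y-1}{\ell}\le(\ell+1)^y$. H\"older's inequality now gives
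\[
\E\langle f,f'\rangle^{2k}\le b^{-6k\ell}\,\E b^{6kc_1}\le b^{-6k\ell}\ell^{\Oh_k(1)} .
\]
Finally, $\E\langle z,f\rangle^{2k}=\langle z^{\otimes2k},\E f^{\otimes2k}\rangle\le\|z\|^{2k}\big(\E\langle f,f'\rangle^{2k}\big)^{1/2}$.
\end{proof}

\paragraph{The null model.}
Let $q=R^{2\ell}$. The \emph{sources} are independent standard Gaussians: the entries of $Z$, and \emph{responses} $Y_1,\dots,Y_q$. Applying one tensor factor at a time computes $F$ from $Z$ by a linear circuit. This circuit has $\Oh(\ell R^{3\ell})$ gates of fan-in two, bounded coefficients and depth $\Oh(\ell)$.

We reserve \emph{ports} for the hidden edges. Each response gets $R^\ell$ ports. A feature that occurs in~\eqref{eq:sum} with probability $p$, for uniform $\pi,\pi'$, gets $\lceil2qp\rceil+\ell^2$ ports. These probabilities add up to $R^\ell$, so there are $\Oh(\ell^2R^{3\ell})$ ports in all.

We turn the circuit into a Gaussian Bayesian network. Every source and every gate is a variable, followed by a path of copies with one copy for each port and each use as a gate input. For a gate input, one further private copy hangs from the path. Every copy equals its parent plus noise. Every gate equals the prescribed combination of its two private inputs plus noise. All the noises are independent $N(0,\nu^2)$ variables.

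The graph of the precision matrix $\Theta_0$ consists of the copy edges and one triangle per gate. It is subcubic, and every port has degree at most two. It has $\Theta(\ell^2R^{3\ell})$ vertices. Given $n$, we take the largest $\ell$ that fits and pad with independent standard Gaussians. Then $R^{3\ell}=n^{1-o(1)}$.

Under $P_0=N(0,\Theta_0^{-1})$, write $X=\Gamma U$, where $U\sim N(0,I_n)$ lists the sources, the padding and the normalized noises. Each noise affects each variable by a factor of at most $2^{\Oh(\ell)}=n^{\Oh(1)}$. So the row of $\Gamma$ at a port is within $\nu n^{\Oh(1)}$ of the exact linear form that the port copies. Also, $\|\Gamma\|_{\rm op}\le n^{\Oh(1)}$ and $\|\Gamma^{-1}\|_{\rm op}=\Oh(1/\nu)$ for $\nu\le1$.

\paragraph{The hard instances.}
A secret $s$ consists of independent uniform signs $\chi_i$ and independent random signals $f_i$, for $i\le q$. For each $i$ and each feature in the expansion~\eqref{eq:sum} of $f_i$, join an unused port of that feature to an unused port of $Y_i$. Give this edge the weight $\chi_iq^{-1/2}b^{-3\ell/2}$. The demand at a feature is binomial, and
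\[
\Pr[\mathrm{Bin}(q,p)>2qp+\ell^2]\le e^{qp}\,2^{-2qp-\ell^2}\le2^{-\ell^2}.
\]
So with probability $1-o(1)$ there are enough ports, and we discard the other secrets.

Let $W_s$ be the symmetric matrix of edge weights. With $\theta=400\sqrt\eps$, let $P_s$ be the zero-mean Gaussian with precision matrix $\Theta_0+\theta W_s$. Its graph is subcubic. Under $P_s$, the vector $U=\Gamma^{-1}X$ has precision matrix $I+\theta M_s$, where $M_s=\Gamma^\top W_s\Gamma$. Define the symmetric matrix $M_s^0$ by
\[
U^\top M^0_sU=\frac2{\sqrt q}\sum_{i\le q}\chi_iY_i\langle f_i,Z\rangle,\qquad\text{so that}\quad\|M_s^0\|_F=\sqrt2 .
\]
By~\eqref{eq:sum}, $\|M_s-M_s^0\|_F\le\nu n^{\Oh(1)}$. We choose $\nu=n^{-\Oh(1)}$, independently of $\eps$, to make this at most $1/n$. Since $\theta=o(1)$, the covariance eigenvalues of $P_s$ lie in $[n^{-a_0},n^{a_0}]$ for an absolute constant $a_0$.

\begin{proof}[Proof of Theorem~\ref{theo:lb}]
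The tolerance is $\tau=\sqrt\eps\,n^{-0.54}$. Fix a query $\psi$, viewed as a function of $U$, and put $S=U^\top M_sU/2$. Along the segment from $0$ to $\theta$, the first derivative of $\E\psi$ is $-\mathrm{Cov}(\psi,S)$. The second derivative is $\E[(\psi-\E\psi)(S-\E S)^2]$, whose absolute value is at most $2\,\mathrm{Var}(S)=\Oh(1)$. Hence
\[
\E_{P_s}\psi-\E_{P_0}\psi=-\frac\theta2\langle\Psi,M_s\rangle+\Oh(\theta^2),\qquad\Psi=\E_{P_0}[\psi\cdot(UU^\top-I)] .
\]
By Bessel's inequality, $\|\Psi\|_F\le\sqrt2$. Replacing $M_s$ by $M_s^0$ therefore changes the right side by $\Oh(\theta/n)$. Since $\eps\le n^{-2}$, both error terms are $o(\tau)$.

We have $\langle\Psi,M_s^0\rangle=2q^{-1/2}\sum_i\chi_i\langle z_i,f_i\rangle$, where $z_i$ is the block of $\Psi$ indexed by $Z$ and $Y_i$. These blocks satisfy $\sum_i\|z_i\|^2\le2$. Apply Khintchine's inequality to the signs, then Minkowski's inequality and Claim~\ref{cl:moment}. For every fixed $k$ and all large $n$, this gives
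\[
\big(\E_s\langle\Psi,M_s^0\rangle^{2k}\big)^{1/2k}\le\ell^{\Oh_k(1)}\,(R^{2\ell}b^{3\ell})^{-1/2}\le n^{-0.543}.
\]
Here we used $R^{2\ell}b^{3\ell}\ge(R^{3\ell})^{2/3+1/2.38}$ and $2/3+1/2.38>1.0868$. By Markov's inequality with $k$ large in terms of $C$, the value $\E_{P_0}\psi$ is a valid answer for $P_s$, except with probability $n^{-C-1}$.

Fix the randomness of the algorithm, and answer every query according to $P_0$. This determines its $n^C$ queries and its output $Q$, independently of $s$. With probability $1-o(1)$ over $s$, all the answers are valid.

It remains to show that a fixed $Q$ fits few secrets. For independent secrets $s$ and $s'$, the inner product $\langle M_s^0,M_{s'}^0\rangle$ has mean zero and variance at most $4/q$. So $\|M_s-M_{s'}\|_F\ge1$ with probability $1-o(1)$. In that case Fact~\ref{fact:gauss}(ii) gives $\tv(P_s,P_{s'})\ge\theta/200=2\sqrt\eps$. By Pinsker's inequality, $\kl(P_s\|Q)$ and $\kl(P_{s'}\|Q)$ cannot then both be at most $\eps$. Therefore $\Pr_s[\kl(P_s\|Q)\le\eps]^2=o(1)$. Averaging over the randomness of the algorithm gives a secret on which it succeeds with probability $o(1)$.
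\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Corollary~\ref{coro:dich}]
The class $\mathcal G$ excludes some clique as a topological minor, so its graphs have $\Oh(n)$ edges~\cite{Mad67}. By~\cite[Theorem 1.4]{DMR20}, models on unknown graphs with $\Oh(n)$ edges can be learned from $m$ samples to expected total variation distance $\Oh(\sqrt{n\log n/m})$. Replace the estimate by a nearest zero-mean Gaussian, and apply both parts of Fact~\ref{fact:gauss}. This gives the information-theoretic bound.

Suppose $\mathcal G$ excludes no minor. A subcubic minor of a graph is also a topological minor of it, so $\mathcal G$ contains every subcubic graph. Theorem~\ref{theo:lb} gives (ii).

For (i), we simulate precision queries by statistical queries. Let $\Sigma=\Theta^{-1}$. Querying truncated versions of the products $X_iX_j$ and inverting gives a matrix $\bar\Theta$ whose relative spectral error is $\gamma=\Oh(n^{2a+1}\tau\log(1/\tau))$. We have the identity
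\[
\Theta=2\bar\Theta-\bar\Theta\Sigma\bar\Theta+(\bar\Theta-\Theta)\Sigma(\bar\Theta-\Theta).
\]
The quantity $u^\top\bar\Theta\Sigma\bar\Theta v$ is the expectation of $(u^\top\bar\Theta X)(v^\top\bar\Theta X)$. One more truncated query therefore answers $(u,v)$ with accuracy $\eta=\Oh(\tau\log(1/\tau)+\gamma^2)$.

Take $\tau=\sqrt{\eps/n}/\log^3(n/\eps)$. Since $\eps\le n^{-12a}$ and $\kappa\le n^{2a}$, we have $\gamma^2\le\tau$ and $\beta_{5\eta}=\Oh(1)$. Theorem~\ref{theo:oracle} and Fact~\ref{fact:gauss}(i) give divergence at most $\eps$ for all large $n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that the rate known for Gaussian trees is efficiently attainable on all minor-free graphs, up to a lower-order term. For statistical query algorithms it is not attainable on subcubic graphs. The main open problem is whether the lower-order term in Theorem~\ref{theo:main} can be made to depend on $\log\kappa$ instead of $\kappa$. It would also be valuable to make the algorithm practical. Finally, the number of samples that efficient algorithms need on subcubic graphs remains undetermined between $n^{1.08}/\eps$, for statistical queries, and the trivial $n^2/\eps$.

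\end{document}
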